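# Sharp rates of convergence in island and isolation-with-migration models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gene trees are needed to tell apart two island models whose coalescence and migration rates differ by a relative amount $\delta$. Write the Bayes error from $L$ independent trees on $n$ leaves as $(1-\Upsilon)/2$. Legried and Terhorst (2022) proved $\Upsilon^2=\mathcal O(L\delta)$ for two islands and $n=2$, with a constant depending on the rates. We prove $\Upsilon^2\le 15L(n-1)\delta^2/(1-\delta)^2$ for every sample size, any number of islands, all migration rates, and arbitrarily time-varying population sizes. For every two-island model with constant rates, a test based on coalescent times matches this bound up to an absolute constant. We also extend the quadratic bound to general migration matrices, and show that the divergence time in the isolation-with-migration model cannot be resolved below order $1/L$, however many individuals are sampled.

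## 1 Introduction

Models with migration are fitted to genetic data as a matter of routine, and conclusions about past gene flow rest on the fitted rates. It is therefore worth knowing how finely those rates can be resolved at all. Neutral sequence data depend on the demography only through the underlying genealogies, so a limit on what can be learned from the genealogies applies to every method.

For a single population, much is known. Myers, Fefferman, and Patterson (2008) and Bhaskar and Song (2014) studied when the frequency spectrum identifies a size history, and Terhorst and Song (2015) gave minimax bounds for estimating it. J. Kim et al. (2015) considered direct observation of $L$ coalescent trees on $n$ leaves. They showed that a relative change $\delta$ in population size is undetectable unless $L(n-1)\delta^2$ is at least of order one. Johndrow and Palacios (2019) computed exact Bayes errors in related problems.

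For structured populations, Y. Kim et al. (2020) proved lower bounds that are exponential in the number of subpopulations. The work closest to ours is that of Legried and Terhorst (2022), who treated continuous migration. Their main two-island bound is, to our knowledge, the best published. It is linear rather than quadratic in $\delta$, it requires $n=2$, and it involves the condition number of the rate matrix. They asked whether the linear rate comes from their proof, or whether structure makes inference easier.

One way to obtain a quadratic rate is to reveal every migration event, since the likelihood is then explicit (Beerli and Felsenstein, 1999). The resulting bound is proportional to the expected number of migrations, and so becomes vacuous when migration is fast. The difficulty is to show that nearly all of this information is absent from the tree.

In this paper we show that a genealogy from an island model carries at most an absolute constant amount of Fisher information per coalescent event. This removes all three restrictions above (Theorem 10), and the resulting sample complexity is optimal at every two-island model with constant rates (Theorem 7). The proof builds the genealogy from a Poisson process and replaces the score by a Kabanov–Skorohod integral over the points whose insertion would change the outcome. The identities satisfied by this integral are classical (see Last, 2016). Counting pivotal points goes back to Russo (1981); related ideas appear in Ginibre's (1967) variance bound and in the decision tree inequality of O'Donnell and Servedio (2007).

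Sections 2 and 3 set up notation and the model. Section 4 proves the tail bound on which the rest depends. Section 5 constructs the matching test, Section 6 contains the lower bounds, and Section 7 discusses what remains open.

## 2 Notation

We write $n\ge2$ for the number of individuals sampled at each of $L$ independent loci, and $\mathbf e_i$ for the standard basis vectors.

A configuration $\eta$ is a finite set of points, and $\eta+z$ and $\eta-z$ denote insertion and removal of a point. If $\eta$ is a Poisson process with finite diffuse intensity $\nu$, the Mecke formula (Last, 2016, Section 1) states that

$$\mathbb E\sum_{z\in\eta}g(z,\eta)=\mathbb E\int g(z,\eta+z)\,\nu(dz) \tag{1}$$

for nonnegative or integrable $g$. Applying it twice gives the corresponding formula for sums over ordered pairs of distinct points.

## 3 The model

An *island model* is the following structured coalescent (Notohara, 1990) on $d$ islands. Time runs into the past, and the $n$ lineages start on prescribed islands. A lineage outside island $i$ moves to it at rate $m_i\ge0$. We put $\mu=\sum_i m_i>0$ and $\pi_i=m_i/\mu$. Before a divergence time $\tau\in(0,\infty]$, each pair of lineages on island $i$ merges at rate $c_i(t)$. From time $\tau$ on, every pair merges at rate $c_0(t)$. The functions $c_i$ are nonnegative and locally integrable.

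With $d=2$ and constant rates, this is the general two-island model when $\tau=\infty$, and the isolation-with-migration (IwM) model when $\tau<\infty$.

The *genealogy* $G$ records the time of each merger and the lineages involved, and $G_T$ is its restriction to $[0,T]$. We write $\mathbf N(t)$ for the vector of lineage counts on the islands and $N(t)$ for their total.

**Definition 1.** Two models with the same $d$, $\tau$ and sample are *$\epsilon$-comparable* if each rate of either model is, at all times, at most $e^\epsilon$ times the corresponding rate of the other.

Legried and Terhorst call two models $\delta$-close if all ratios of corresponding rates lie in $(1-\delta,1+\delta)$. For $\delta<1$, such models are $\epsilon$-comparable with $\epsilon=\delta/(1-\delta)$.

We use a standard graphical construction, with labels ordered as in the lookdown process of Donnelly and Kurtz (1996). Fix $T<\infty$ and label the lineages $1,\dots,n$. Let $\eta$ be a Poisson process, with intensity denoted $\nu$, consisting of two kinds of points at times $t\in(0,T]$:

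- *marks* $(t,a,i)$, at rate $m_i$ for each label $a$ and island $i$;
- *attempts* $(t,\{a,b\},i)$, at rate $c_i(t)$ for each pair of labels, where $i\in\{1,\dots,d\}$ if $t<\tau$ and $i=0$ otherwise.

The position $X_a(t)$ is the island of the last mark on $a$ before $t$, or the starting island if there is none. All labels are alive at first. An attempt succeeds if $a$ and $b$ are alive and either $i=0$ or $X_a(t)=X_b(t)=i$. The two lineages then merge and the larger label dies. The successful attempts generate $G_T$. We consider only configurations whose points have distinct times, which discards a null set.

**Definition 2** (Certificate). Consider a successful attempt $(t,\{a,b\},i)$ with $i\ge1$. Let $\sigma_a$ be the time of the previous merger involving $a$, or $0$ if there is none. Let $s_a$ be the time of the last mark on $a$ in $(\sigma_a,t)$, or $\sigma_a$ if there is none. Define $s_b$ likewise. The *certificate* of the merger is the pair $(K,V)$, where

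- $K$ consists of the attempt and whichever of these two last marks exist;
- $V$ is the set of all possible marks on $a$ during $(s_a,t)$ and on $b$ during $(s_b,t)$.

If $i=0$, then $K$ is the attempt alone and $V=\emptyset$. We write $Y(\eta)$ for the set of certificates of $\eta$.

Thus $Y$ determines $G_T$ and has at most $n-1$ elements. Each has $|K|\le3$, and $\nu(V)=\mu(t-s_a)+\mu(t-s_b)$ when $i\ge1$.

**Lemma 3.** *Suppose configurations $\xi$ and $\xi'$ have the same certificates before time $t$, and $(K,V)$ is a certificate of $\xi$ at time $t$. Then $(K,V)\in Y(\xi')$ if and only if $K\subset\xi'$ and $V\cap\xi'=\emptyset$.*

*Proof.* Necessity is immediate. For sufficiency, the earlier certificates determine which labels are alive, and this settles the case $i=0$. If $i\ge1$, they also determine $\sigma_a$, $\sigma_b$ and the positions of $a$ and $b$ at these times. The two conditions force $\xi'$ to have the same last mark as $\xi$, or the same absence of marks, on $a$ in $(\sigma_a,t)$ and on $b$ in $(\sigma_b,t)$. So the attempt succeeds in $\xi'$ with the same certificate. □

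## 4 Tail bounds

At a fixed time, the age of the last mark on a lineage has an exponential tail. We need this at the moment the lineage merges, which might favor old marks. The next lemma shows that the bias costs at most a factor of three.

**Lemma 4.** *Let $X$ be the position of one lineage, driven by marks on $(0,\infty)$ with $\mu=1$. Let $Q_1,\dots,Q_d$ be fixed finite sets of positive times, and let $\zeta=\inf\{t:t\in Q_{X(t)}\}$. If $\zeta<\infty$, let $A$ be the time elapsed at $\zeta$ since the last mark, or since $0$ if there is none. Otherwise let $A=0$. Then*

$$\mathbb P(A>r)\le3e^{-r},\qquad r\ge0.$$

*Proof.* The event that $A>r$ and no mark precedes $\zeta$ has probability at most $e^{-r}$.

Let $D_i(s)\in(0,\infty]$ be the distance from $s$ to the next point of $Q_i$. A mark inserted at $(s,i)$ is the last mark before a finite $\zeta$ exactly when $\zeta>s$, $D_i(s)<\infty$, and no mark falls in $(s,s+D_i(s))$. In that case $A=D_i(s)$. There is at most one last mark, so (1) and the independence of the marks before and after $s$ give

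$$\sum_i\pi_i\,\mathbb E\int_0^\zeta e^{-D_i(s)}\,ds\le1 \tag{2}$$

and

$$\mathbb P(A>r)\le e^{-r}+\sum_i\pi_i\,\mathbb E\int_0^\zeta e^{-D_i(s)}\mathbf 1\{D_i(s)>r\}\,ds. \tag{3}$$

Cut $(0,\zeta)$ at the points of $Q_i$. A piece of length $g$ that ends at a point of $Q_i$ contributes $1-e^{-g}$ to the integral in (2). It contributes $(e^{-r}-e^{-g})_+\le e^{-r}(1-e^{-g})$ to the integral in (3). At most one piece remains, and it contributes at most $e^{-r}$ to the latter integral. By (2), the sum in (3) is therefore at most $2e^{-r}$. □

From now on, $\sum_Y$ denotes a sum over $(K,V)\in Y(\eta)$.

**Corollary 5.** *In every island model,*

$$\mathbb E\sum_Y\big[|K|+\nu(V)\big]\le8(n-1),\qquad \mathbb E\sum_Y\big[(|K|+\nu(V))^2+\nu(V)\big]\le60(n-1).$$

*Proof.* At most $2n-2$ branches can end in a merger: $n$ begin at time zero, and one begins at each of the first $n-2$ mergers. Consider one of them, beginning at the stopping time $\sigma$ and carrying label $a$. Set $A=\mu(t-s_a)$ if it ends in a merger with $i\ge1$ at a time $t\le T$, and $A=0$ otherwise.

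Condition on the history up to $\sigma$ and on all later points except the marks on $a$. Run the process from $\sigma$ with label $a$ deleted. For $i\ge1$, let $Q_i$ be the set of times of attempts $(t,\{a,b\},i)$ at which $b$ is alive and on island $i$ in this reduced process.

The other labels follow the reduced process until $a$ first merges, and the marks on $a$ after $\sigma$ are still Poisson. Attempts with $i=0$ come after all the others, so they do not interfere. After shifting and rescaling time, Lemma 4 applies. Hence $A$ is stochastically dominated by $\log3$ plus a standard exponential variable. With $\gamma=1+\log3$,

$$\mathbb EA\le\gamma,\qquad\mathbb EA^2\le\gamma^2+1.$$

For each certificate, $\nu(V)=A+A'$, where $A$ and $A'$ belong to the two branches that merge. The first claim follows because $3+2\gamma<8$. For the second, convexity gives

$$(3+A+A')^2+A+A'\le f(A)+f(A'),\qquad f(x)=\tfrac12(3+2x)^2+x.$$

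Now $\mathbb Ef(A)\le\frac{13}2+7\gamma+2\gamma^2=29.998\ldots<30$. Summing over the branches completes the proof. □

Call a point $z$ *pivotal* for $\eta$ if $Y(\eta+z)\ne Y(\eta)$.

**Lemma 6.** $\ \mathbb E\,\nu\{z:z\text{ is pivotal for }\eta\}\le\mathbb E\sum_Y[|K|+\nu(V)]$.

*Proof.* For pivotal $z$, take an earliest certificate $(K,V)$ belonging to just one of $\eta$ and $\eta+z$. By Lemma 3, $z\in V$ if it belongs to $\eta$, and $z\in K$ if it belongs to $\eta+z$. The first case has expected measure at most $\mathbb E\sum_Y\nu(V)$. By (1), the second has expected measure at most $\mathbb E\sum_Y|K|$. □

## 5 Upper bounds

In this section $d=2$, $\tau=\infty$, and the rates are constant with $c_1,c_2>0$. We show that every such model has an $\epsilon$-comparable alternative which can be detected once $L(n-1)\epsilon^2$ exceeds an absolute constant. We have not tried to make the constant small.

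**Theorem 7.** *Let $H_1$ be any such model, and let $H_2$ be obtained by multiplying its four rates by $e^\epsilon$, where $0<\epsilon\le1$. For every $n\ge2$ and every placement of the sample, there is a test based on the coalescent times at $L$ loci whose error probability under either hypothesis is at most*

$$\frac{4\cdot10^6}{L(n-1)\epsilon^2}.$$

The test uses $J(t)=n-N(t)$, the number of mergers by time $t$. The following two lemmas are proved in the Appendix.

**Lemma 8.** *For all $t$, $\operatorname{Var}J(t)\le8(n-1)$.*

**Lemma 9.** *For $0<\epsilon\le1$ there is a time $t$ with $\mathbb EJ(e^\epsilon t)-\mathbb EJ(t)\ge(n-1)\epsilon/330$.*

*Proof of Theorem 7.* Take $t$ from Lemma 9 applied to $H_1$. The law of $J(t)$ under $H_2$ is that of $J(e^\epsilon t)$ under $H_1$. Average $J(t)$ over the loci and compare the result with the midpoint of the two means. By Lemma 8 and Chebyshev's inequality, each error probability is at most $32\cdot330^2/[L(n-1)\epsilon^2]$. □

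## 6 Lower bounds

The result that we improve is the following.

**Theorem** (Legried and Terhorst, 2022, Theorem 12). *For $\delta$-close two-island models, $n=2$, and sufficiently small $\delta$, the Bayes error from $L$ trees is at least $(1-\Upsilon)/2$, where*

$$\Upsilon^2\le2L\left[\Big(3+\frac{20\kappa\log64}{\lambda^2}\Big)\delta+\mathcal O(\delta^2)\right].$$

*Here $\lambda$ is the spectral gap of the two-lineage rate matrix $\mathbf Q$ of the first model, and $\kappa=\|\mathbf Q\|/\lambda$.*

### 6.1 Probability metrics and Bayes error rate

Let $P_1,P_2$ be the laws of $G$ under two equally likely hypotheses. The Bayes error from $L$ loci equals $(1-\Upsilon)/2$ with $\Upsilon=d_{TV}(P_1^{\otimes L},P_2^{\otimes L})$. Writing $d_H^2(P_1,P_2)=\frac12\int(\sqrt{dP_1}-\sqrt{dP_2})^2$, we have the standard inequalities

$$\Upsilon^2\le2L\,d_H^2(P_1,P_2),\qquad\Upsilon\le L\,d_{TV}(P_1,P_2). \tag{4}$$

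These distances cannot increase when the same random transformation is applied under both hypotheses. The lower bounds on error below therefore also hold for sequence data generated on the trees by any fixed mutation model.

### 6.2 Island models

**Theorem 10.** *Let $H_1$ and $H_2$ be $\epsilon$-comparable island models. For every $n\ge2$, $d\ge1$ and $\epsilon>0$,*

$$d_H^2(P_1,P_2)\le\tfrac{15}2(n-1)\epsilon^2,\qquad\Upsilon^2\le15L(n-1)\epsilon^2. \tag{5}$$

*In particular, $\Upsilon^2\le15L(n-1)\delta^2/(1-\delta)^2$ for $\delta$-close models with $\delta<1$.*

The main step bounds the Fisher information in $Y$ by the sizes of the certificates.

**Lemma 11.** *Let $h$ be measurable with $|h|\le1$, and let $S=\sum_{z\in\eta}h(z)-\int h\,d\nu$. Then*

$$\mathbb E\big[\mathbb E(S\mid Y)^2\big]\le\mathbb E\sum_Y\big[(|K|+\nu(V))^2+\nu(V)\big].$$

*Proof.* Put $v(z,\eta)=h(z)\mathbf 1\{z\text{ is pivotal for }\eta\}$, and let

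$$Z=\sum_{z\in\eta}v(z,\eta-z)-\int v(z,\eta)\,\nu(dz)$$

be its Kabanov–Skorohod integral. Both $S$ and $Z$ are square integrable, since $\nu$ is finite. If $F$ is a bounded function of $Y$, then $F(\eta+z)-F(\eta)$ vanishes unless $z$ is pivotal. So (1) gives

$$\mathbb E[FZ]=\mathbb E\int[F(\eta+z)-F(\eta)]\,h(z)\,\nu(dz)=\mathbb E[FS].$$

Thus $\mathbb E(S\mid Y)=\mathbb E(Z\mid Y)$, and it suffices to bound $\mathbb EZ^2$. Expanding the square and applying (1) to each term gives the classical identity

$$\mathbb EZ^2=\mathbb E\int v(z,\eta)^2\,\nu(dz)+\mathbb E\iint[v(z,\eta+w)-v(z,\eta)]\,[v(w,\eta+z)-v(w,\eta)]\,\nu(dz)\nu(dw). \tag{6}$$

By Lemma 6, the first term is at most $\mathbb E\sum_Y[|K|+\nu(V)]$.

The integrand of the second term has absolute value at most one. Suppose it is nonzero, and view $\eta$, $\eta+z$, $\eta+w$, $\eta+z+w$ as the corners of a square. Then $Y$ is constant along exactly one of the two edges in each direction. These two edges are adjacent, so three corners share a value of $Y$ and the fourth, $\xi$, has a different value.

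Take an earliest certificate $(K,V)$ that belongs to some but not all of the corners. It belongs either to $\xi$ alone or to exactly the other three. By Lemma 3, a corner has this certificate precisely when it includes those of $z,w$ that lie in $K$ and excludes those that lie in $V$. The number of such corners is $1$, $2$ or $4$, and never $3$. Hence the certificate belongs to $\xi$ alone, and both points are constrained: each of $z,w$ lies in $K$ if it is in $\xi$, and lies in $V$ otherwise.

We now integrate over $(z,w)$, applying (1) to whichever of the two points belong to $\xi$.

- The case $\xi=\eta$ contributes at most $\mathbb E\sum_Y\nu(V)^2$.
- The cases $\xi=\eta+z$ and $\xi=\eta+w$ each contribute at most $\mathbb E\sum_Y|K|\nu(V)$.
- The case $\xi=\eta+z+w$ contributes at most $\mathbb E\sum_Y|K|(|K|-1)$.

Adding these to the bound on the first term of (6) proves the lemma. □

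*Proof of Theorem 10.* Fix $T$, and let $\nu^{(1)},\nu^{(2)}$ be the two intensities. We can write $\nu^{(2)}=e^{\epsilon h}\nu^{(1)}$ with $|h|\le1$. For $0\le s\le\epsilon$, the measure $\nu_s=e^{sh}\nu^{(1)}$ is again the intensity of an island model, with rates interpolated geometrically. Write $\mathbb E_s$ for expectation under it. The likelihood ratio of the Poisson process relative to $s=0$ is

$$\Lambda_s=\exp\Big(s\sum_{z\in\eta}h(z)-\int(e^{sh}-1)\,d\nu_0\Big),$$

and $\partial_s\log\Lambda_s=S_s:=\sum_{z\in\eta}h(z)-\int h\,d\nu_s$.

The likelihood ratio of $G_T$ is $p_s=\mathbb E_0(\Lambda_s\mid G_T)>0$. Both $\Lambda_s$ and $|\partial_s\Lambda_s|$ are bounded by a constant times the integrable variable $e^{(1+\epsilon)|\eta|}$. Hence $p_s$ has a version that is continuously differentiable in $s$, with $\partial_s\log p_s=\mathbb E_s(S_s\mid G_T)$. Since $Y$ determines $G_T$, Lemma 11 and Corollary 5 give

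$$\mathbb E_0\big[(\partial_s\sqrt{p_s})^2\big]=\tfrac14\mathbb E_s\big[\mathbb E_s(S_s\mid G_T)^2\big]\le15(n-1).$$

By the Cauchy–Schwarz inequality, the squared Hellinger distance between the two laws of $G_T$ is

$$\tfrac12\,\mathbb E_0\Big[\Big(\int_0^\epsilon\partial_s\sqrt{p_s}\,ds\Big)^2\Big]\le\tfrac{15}2(n-1)\epsilon^2.$$

As $T\to\infty$, the left side tends to $d_H^2(P_1,P_2)$, by martingale convergence of the densities relative to $(P_1+P_2)/2$. Finally, apply (4). □

*Remark.* The constant $15/2$ in (5) cannot be replaced by one below $25/8$, for any $n$, even with two islands and constant rates. When all migration rates are scaled to infinity, $G$ converges weakly to Kingman's coalescent with pair rate $\sum_ic_i\pi_i^2$ (Notohara, 1993). Change $(c_1,m_1,m_2)$ to $(e^\epsilon c_1,e^\epsilon m_1,e^{-\epsilon}m_2)$. If $c_2\to0$ and then $m_1/m_2\to0$, the ratio of the two pair rates tends to $e^{5\epsilon}$. Hellinger distance is weakly lower semicontinuous, so the supremum of $d_H^2$ over $\epsilon$-comparable pairs is at least

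$$1-\cosh(5\epsilon/2)^{-(n-1)}\sim\tfrac{25}8(n-1)\epsilon^2\qquad(\epsilon\to0).$$

If only the migration rates change, and $n$ is large while the rates stay fixed, then the standard argument of revealing all migrations is a useful complement.

**Proposition 12.** *Let two $\epsilon$-comparable two-island models have the same constant $c_1,c_2>0$, and let $\beta=\max_im_i/\min_ic_i$ under $H_1$. Then*

$$\Upsilon^2\le\tfrac L2(e^\epsilon-1-\epsilon)\,[1+4\beta(2+\log n)].$$

The proof is in the Appendix.

### 6.3 General migration matrices

Lemmas 6 and 11 use no property of certificates other than Lemma 3. They therefore apply beyond island models, for example to stepping-stone models. Suppose a lineage moves from $i$ to $j$ at rate $m_{ij}$, and keep the rest of Section 3's model unchanged.

**Theorem 13.** *Let two $\epsilon$-comparable models have irreducible migration matrices, in each of which the nonzero rates are within a factor $\rho$ of one another. Then*

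$$\Upsilon^2\le C(d,\rho)\,L(n-1)\epsilon^2.$$

The constant depends neither on the coalescence rates nor on the overall speed of migration. The proof is in the Appendix.

### 6.4 Isolation-with-migration

Theorem 10 already covers changes to all five rates of an IwM model. It remains to vary the divergence time. Take constant rates $c_0,c_1,c_2>0$, and let $c_{\max}=\max(c_0,c_1,c_2)$ and $c_*=\min(c_1,c_2)$. The mean rates of merger just before and just after $\tau$ are

$$r_-=\mathbb E\Big[c_1\tbinom{N_1(\tau)}2+c_2\tbinom{N_2(\tau)}2\Big],\qquad r_+=c_0\,\mathbb E\tbinom{N(\tau)}2.$$

**Theorem 14.** *Let two IwM models differ only in their divergence times, $\tau$ and $(1+\delta)\tau$. For all $n\ge2$ and $\delta>0$,*

$$\Upsilon\le L\delta\,c_{\max}\tau\,\min\Big\{\binom n2,\;1+\frac{16}{(c_*\tau)^2}\Big\}. \tag{7}$$

*Conversely, fix the first model and the sample. If $r_-\ne r_+$, then $\Upsilon\to1$ whenever $\delta\to0$ and $L\delta\to\infty$.*

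The proof is in the Appendix. The condition $r_-\ne r_+$ excludes a single value of $c_0$. The rate $1/L$ is the familiar one for locating a jump in a density (Ibragimov and Has'minskii, 1981). If the rates and $\tau$ both change, the bounds on $\Upsilon$ from (5) and (7) add, by the triangle inequality.

*Remark.* Theorem 15 of Legried and Terhorst (2022) states $\Upsilon^2\le14L(n-1)\delta$ for small $\delta$. Since $\Upsilon^2\le\Upsilon$, (7) gives a bound of this form without the factor $n-1$, but with a constant depending on the model. Such dependence is unavoidable in a bound that holds for all $L$ at each small $\delta$. Indeed, let $\delta\to0$ with $L\delta\to\ell$. The event that no locus has a merger between the two divergence times gives $\liminf\Upsilon\ge|e^{-\ell\tau r_-}-e^{-\ell\tau r_+}|$. This is close to one if we take $\ell$ small and then $c_0$ large.

## 7 Discussion

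Theorems 7 and 10 answer the question of Legried and Terhorst. Around any two-island model with constant rates, the smallest relative change in the rates that gene trees can detect has order $1/\sqrt{L(n-1)}$, up to absolute constants. This is the single-population order found by J. Kim et al. (2015). Unequal population sizes and very fast or very slow migration do not alter it.

Particular changes can be much harder to detect. At fixed rates, Proposition 12 shows that the information about migration grows at most logarithmically in $n$. Theorem 14 gives a limit for the divergence time that is uniform in $n$. For these parameters, additional loci are eventually worth far more than additional individuals.

Three questions remain. The best constant in the Hellinger bound lies between $25/8$ and $15/2$, and we have not determined it. We do not know whether Theorem 13 holds with a constant depending only on $d$. Finally, our matching tests use exact coalescent times, and the optimal rates from sequences of limited length may be slower.

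## 8 Appendix

We begin with the lemmas of Section 5. Let $u(\mathbf x,t)$ be the expected number of mergers by time $t$, starting from the count vector $\mathbf x$. In the graphical construction, adding a lineage with the largest label does not affect the other labels and adds at most one merger. Hence

$$0\le u(\mathbf x+\mathbf e_i,t)-u(\mathbf x,t)\le1. \tag{8}$$

In particular, moving one lineage to another island changes $u$ by at most one.

*Proof of Lemma 8.* Take $T=t$, and let $\mathcal F_s$ be the history of $\eta$ up to time $s$. Consider the martingale

$$\mathbb E(J(t)\mid\mathcal F_s)=J(s)+u(\mathbf N(s),t-s).$$

Its predictable quadratic variation gives $\operatorname{Var}J(t)=\mathbb E\int\Delta_z^2\,\nu(dz)$, where $\Delta_z$ is the jump that a point $z$ at time $s$ would cause. Equivalently, $\Delta_z$ is the conditional mean, given $\mathcal F_{s-}$, of the change in $J(t)$ from $\eta$ to $\eta+z$.

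Run these two configurations until the first time $t'$ at which one has a merger that the other lacks. If there is no such time, they give the same $J(t)$. Otherwise $z$ is pivotal, and either $z$ is the attempt in question or it is a mark on one of the two labels involved. All other labels have the same positions in both configurations.

The count vectors just after $t'$ are therefore $\mathbf x$ in the configuration with the merger and $\mathbf x+\mathbf e_j$ in the other, for some $\mathbf x$ and $j$. By the strong Markov property, the conditional means of $J(t)$ then differ by $1+u(\mathbf x,t-t')-u(\mathbf x+\mathbf e_j,t-t')$, which lies in $[0,1]$ by (8). Thus

$$\Delta_z^2\le|\Delta_z|\le\mathbb P(z\text{ is pivotal}\mid\mathcal F_{s-}).$$

Lemma 6 and Corollary 5 finish the proof. □

*Proof of Lemma 9.* The function $\phi(t)=\mathbb EJ(t)/(n-1)$ is continuous and increases from $0$ to $1$. It suffices to find $0<t_0<t_1$ with

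$$t_1/t_0\le e^{10},\qquad\phi(t_1)-\phi(t_0)\ge1/30, \tag{9}$$

because $[t_0,t_1]$ is then covered by at most $11/\epsilon$ intervals of the form $[t,e^\epsilon t]$. Put $s_0=1/(1000\mu)$ and $s_1=5/\mu$. If $\phi(s_0)\le1/8$ and $\phi(s_1)>1/4$, these two times satisfy (9). Two cases remain.

*Case 1: $\phi(s_1)\le1/4$.* Choose $t_*>s_1$ with $\phi(t_*)=1/2$. Let $\psi_k$ be the expected number of mergers in time $t_*-s_1$ among $k$ lineages placed independently according to $\pi$.

Start from any state $\mathbf x$ with $k$ lineages. Let $\mathbf y$ count the positions at time $s_1$ of all $k$ labels, dead or alive. Each label has been marked with probability $1-e^{-5}$, so (8) gives $|\mathbb Eu(\mathbf y,t_*-s_1)-\psi_k|\le ke^{-5}$. Also, $\mathbf N(s_1)$ is obtained from $\mathbf y$ by removing $J(s_1)$ lineages. Using (8) again with the Markov property,

$$u(\mathbf x,t_*)-u(\mathbf x,s_1)-ke^{-5}\le\psi_k\le u(\mathbf x,t_*)+ke^{-5}. \tag{10}$$

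In particular, $\psi_n\ge(n-1)/4-ne^{-5}$.

Next, $\psi_k\ge\psi_n\binom k2/\binom n2$ for $k\le n$. To see this, run the process defining $\psi_n$ and choose a spanning tree on each block of the final partition. The resulting forest has one edge per merger. A uniform subsample of size $k$ retains each edge with probability $\binom k2/\binom n2$, and has at least as many mergers as retained edges.

Since $\mathbb EN(t_*)=(n+1)/2$, Jensen's inequality gives $\mathbb E\binom{N(t_*)}2\ge\frac14\binom n2$. Applying the right side of (10) to $\mathbf x=\mathbf N(t_*)$, and using $n\le2(n-1)$, we obtain

$$(n-1)[\phi(2t_*)-\phi(t_*)]\ge\tfrac14\psi_n-ne^{-5}\ge(n-1)\big(\tfrac1{16}-\tfrac52e^{-5}\big)>\frac{n-1}{30}.$$

So (9) holds for $t_*$ and $2t_*$.

*Case 2: $\phi(s_0)>1/8$.* Let $u_0$ and $\phi_0$ refer to the model with migration switched off, for which (8) still holds. Under the original model, the drift of $J(s)+u_0(\mathbf N(s),t-s)$ comes only from marks, and has absolute value at most $n\mu$. Hence $|\phi(t)-\phi_0(t)|\le2\mu t\le0.002$ for $t\le s_0$.

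Without migration, the islands carry independent Kingman coalescents. An island with $k\ge2$ sampled lineages and rate $c$ contributes $wF(t)$ to $\phi_0(t)$. Here $w=(k-1)/(n-1)\le1$, and $F(t)$ is the expected fraction of its $k-1$ mergers completed by time $t$. Since $\phi_0(s_0)>0.123$, some island has $wF(s_0)>0.06$. For this island,

$$F(t)\le ckt/2,\qquad1-F(t)\le4/(ckt).$$

The first inequality holds because the merger rate is at most $c\binom k2$. For the second, the expected number $y(t)$ of mergers still to come satisfies $y'\le-cy^2/2$ by Jensen's inequality, so $y(t)\le2/(ct)$.

Take $t_0=1/(50ck)$ and $t_1=\min\{s_0,400/(ck)\}$. Then $F(t_0)\le0.01$ and $F(s_0)-F(t_1)\le0.01$, so $w[F(t_1)-F(t_0)]>0.04$. It follows that $t_0<t_1\le s_0$ and $\phi(t_1)-\phi(t_0)>0.036$. As $t_1/t_0\le20000<e^{10}$, this proves (9). □

We turn to the remaining results of Section 6.

*Proof of Proposition 12.* Reveal all migrations before the last merger. By the likelihood formula for Markov jump processes, the Kullback–Leibler divergence of the first model from the second is the $H_1$-expectation of $\sum(\theta-1-\log\theta)$. The sum runs over migrations, and $\theta$ is the ratio of the $H_2$-rate of the migration to its $H_1$-rate. Each term is at most $e^\epsilon-1-\epsilon$.

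With $k\ge3$ lineages, the migration rate is at most $k\max_im_i$, and the merger rate is at least $\frac14k(k-2)\min_ic_i$. The expected number of migrations at this level is therefore at most $4\beta/(k-2)$. With two lineages, the expected number of migrations that separate them is at most $2\beta$, and the number that unite them is at most one greater. The expected total is thus at most $1+4\beta(2+\log n)$. Pinsker's inequality for $L$ independent loci gives the claim. □

*Proof of Theorem 13.* Use marks $(t,a,i,j)$ at rate $m_{ij}$, for $i\ne j$. Such a mark acts on the position of $a$ by the map that sends $i$ to $j$ and fixes every other island. Rescale time so that $\sum_{i\ne j}m_{ij}=1$.

In Definition 2, let $s_a$ now be the latest time of a mark on $a$ in $(\sigma_a,t)$ for which the marks on $a$ in $[s_a,t)$ compose to a constant map. If there is none, let $s_a=\sigma_a$. Put all marks on $a$ in $[s_a,t)$ into $K$, and all other possible marks on $a$ in $(s_a,t)$ into $V$. Do the same for $b$.

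Given the earlier certificates, any configuration containing $K$ and avoiding $V$ has the same $s_a$, $s_b$ and the same positions of $a$ and $b$ at $t$. So Lemma 3 holds, and with it Lemmas 6 and 11.

Let $R$ be the contribution of one branch to $|K|+\nu(V)$ at the merger that ends it, with $R=0$ if there is none. Geometric interpolation preserves the hypotheses on the migration matrices. By the proof of Theorem 10, it is therefore enough to bound $\mathbb ER^2$ in terms of $d$ and $\rho$.

Condition as in Corollary 5, so that the sets $Q_i$ are fixed, and divide the time after the start of the branch into unit blocks. Call a block *good* if its marks compose to a constant map. This happens, for instance, if they are the edges of a spanning tree directed toward a root, taken in decreasing order of depth. Every nonzero rate lies in $[1/(\rho d^2),1]$. By irreducibility there is thus $p=p(d,\rho)>0$ such that each block is good with probability at least $p$, and every transition probability over a time of at least one is at least $p$.

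Let $R_k$ be the length plus the number of marks of the following interval: from the start of the last good block before block $k$, or from the start of the branch if there is none, to the end of block $k$. If the branch ends in block $k$, then $R\le R_k$. For $j\ge1$, block $k-j$ is included only if the $j-1$ intervening blocks are not good, an event independent of that block. Minkowski's inequality then gives $\mathbb ER_k^4\le C_1(p)$ for all $k$.

Let $k_1<k_2<\cdots$ be the blocks that meet $\bigcup_iQ_i$. Choose one such time in each of the blocks $k_2,k_4,\dots$. These times are at least one unit from each other and from the start. Hence the branch ends in block $k_l$ with probability at most $(1-p)^{\lfloor(l-1)/2\rfloor}$. By the Cauchy–Schwarz inequality,

$$\mathbb ER^2\le C_1(p)^{1/2}\sum_{l\ge1}(1-p)^{\lfloor(l-1)/2\rfloor/2},$$

which is finite and depends only on $p$. □

*Proof of Theorem 14.* The two models agree up to time $\tau$. Condition on this history, and suppose $k$ lineages remain. Under either hypothesis, the probability of a merger in $[\tau,(1+\delta)\tau]$ is at most $c_{\max}\tau\delta\binom k2$. Given that there is none, the rest of the genealogy has the same law under both. Therefore

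$$d_{TV}(P_1,P_2)\le c_{\max}\tau\delta\,\mathbb E\tbinom{N(\tau)}2.$$

The expectation is at most $\binom n2$. For a bound free of $n$, put $g(k)=\big(\binom k2-1\big)_+$. Before $\tau$, when $k\ge3$ lineages remain, mergers occur at rate at least $c_*k(k-2)/4$, and each lowers $g$ by $k-1$. Moreover,

$$k(k-1)(k-2)\ge2g(k)^{3/2}.$$

Indeed, this is equivalent to $2k^2(k-1)^2\ge(k+1)^3(k-2)$. It can be checked directly for $k=3,4$. For $k\ge5$ it follows from $(k+1)(k-2)\le k(k-1)$ and $(k+1)^2\le2k(k-1)$.

By Jensen's inequality, $y(t)=\mathbb Eg(N(t))$ satisfies $y'\le-c_*y^{3/2}/2$, whence $y(\tau)\le16/(c_*\tau)^2$. Together with (4), this proves (7).

For the converse, the probability that a locus has a merger in $[\tau,(1+\delta)\tau]$ is $r_+\tau\delta+o(\delta)$ under the first model and $r_-\tau\delta+o(\delta)$ under the second. The number of such loci is binomial. Its two means differ by $(|r_+-r_-|\tau+o(1))L\delta$, and its variances are $\mathcal O(L\delta)$. By Chebyshev's inequality, the midpoint test has vanishing error as $L\delta\to\infty$. □
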